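# The Oracle Complexity of Nondifferentiable Convex Inequalities under a Strong Slater Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strong Slater constraint qualification (CQ) bounds the distance to the solution set of a convex inequality system by a multiple of the residual. We determine how much information is needed to reach that set. The system is Lipschitz with condition number $\kappa$, an oracle returns the largest constraint value and a subgradient, and methods may be randomized. For every fixed norm on $R^n$ and every fixed $\kappa>1$, the worst-case number of calls needed to reduce the residual by a factor $\varepsilon$ is asymptotic to
$$n\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$
In particular, a global error bound yields a superlinear rate, uniformly over the class and without differentiability. For $n\ge2$ and $\kappa>4$, the same law with $n-1$ in place of $n$ gives the cost of finding a nearby, exactly feasible point from a Slater point whose error bound constant is too large by a factor $1/\varepsilon$. For the Euclidean norm, $\kappa\ge16$ and $\varepsilon$ below a fixed power of $1/\kappa$, we also find the order of both costs uniformly in $n\ge2$, $\kappa$ and $\varepsilon$, except for a logarithmic gap in an intermediate range.

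**Key Words.** Convex inequalities, strong Slater constraint qualification, error bounds, oracle complexity, superlinear convergence.

**Abbreviated Title.** Complexity under a strong Slater CQ

## 1 Introduction

Let $g_1,\dots,g_m$ be convex functions on $R^n$, and let
$$G(x):=\max_{1\le i\le m}g_i(x),\qquad S:=\{x\mid G(x)\le0\}\ne\emptyset .$$
Fix a norm $\|\cdot\|$ on $R^n$. The strong Slater CQ of Mangasarian [9] is the condition
$$\sup_{G(p)=0}\ \inf_{G(\hat x)<0}\ \frac{\|\hat x-p\|}{-G(\hat x)}\le\gamma<\infty. \tag{1}$$
By [9, Theorem 3.4] it implies the global error bound
$$\min_{p\in S}\|x-p\|\le\gamma\,G(x)_+\qquad\forall x\in R^n. \tag{2}$$
A single Slater point $\hat x$ gives a bound of the same form with $\|x-\hat x\|/(-G(\hat x))$ in place of $\gamma$ [15], [9, Theorem 2.2]. That constant may be far larger than $\gamma$, but it comes with an explicit feasible point:
$$x+\frac{G(x)_+}{G(x)_+-G(\hat x)}\,(\hat x-x)\in S. \tag{3}$$
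The bound (2) only asserts that a nearby feasible point exists. We ask what it costs to find one.

Assume that (1) holds and that $G$ is Lipschitz with constant $L$, where $L\gamma\le\kappa$. A method is given the norm, $L$, $\gamma$, a number $\varepsilon\in(0,1)$ and a point $x_0\notin S$. It learns about the system only through an oracle, which at a point $x$ returns $G(x)$ and one subgradient of $G$. There is no restriction on $m$. We study two problems.

- **Problem A.** Find $x$ with $G(x)\le\varepsilon G(x_0)$.
- **Problem B.** Given also a Slater point $\hat x$ with $\|x_0-\hat x\|/(-G(\hat x))\le\gamma/\varepsilon$, find $p\in S$ with $\|p-x_0\|\le2\gamma G(x_0)$.

Let $N_A$ and $N_B$ be the least numbers of calls with which a randomized method solves every instance of the respective problem with probability at least $1/2$. Throughout, $\ell:=\log(1/\varepsilon)$.

Error bounds go back to Hoffman [5], and the conditions for (2) were analyzed by Lewis and Pang [8] and by Klatte and Li [7]. Their usual algorithmic consequence is a linear rate. A recent use of the strong Slater CQ in feasibility methods is [2]. In the Euclidean norm, Polyak's subgradient method [13] solves Problem A with $O(\kappa^2\log(\kappa/\varepsilon))$ calls. This rate is commonly regarded as optimal in large dimension, with reference to Nemirovskii and Nesterov [10]. The center of gravity method needs $O(n\log(\kappa/\varepsilon))$ calls. For general Lipschitz convex minimization to high accuracy, the order $n\ell$ cannot be improved, even by randomization [11, 1].

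Faster rates are known in two settings. For $n=1$, the argument in Radzik's analysis of Newton's method [14] gives the order $\ell/\log\ell$. For general $n$, Pang [12] and Charisopoulos and Davis [3] obtained local superlinear convergence by combining several linearizations. Their results rest on the local behavior of the individual problem, such as its modulus of semismoothness, which $n$ and $\kappa$ do not control. We know of no earlier worst-case bound that is $o(\ell)$ for $n\ge2$.

Our principal result (Theorem 5.1) is that, for every fixed norm, $n$ and $\kappa$, as $\varepsilon\to0$,
$$N_A\sim n\,\frac{\ell}{\log\ell}\quad(\kappa>1),\qquad\qquad N_B\sim(n-1)\,\frac{\ell}{\log\ell}\quad(\kappa>4,\ n\ge2). \tag{4}$$
Thus the best reduction of the residual that $N$ calls can guarantee is $N^{-(1+o(1))N/n}$. The leading term depends on neither the norm nor the condition number.

For the Euclidean norm we also describe the passage from the linear to the superlinear rate (Theorem 5.2). Let $n\ge2$, $\kappa\ge16$ and $\ell\ge C\log\kappa$. Then $N_A$ and $N_B$ are within absolute constant factors of
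$$\ell\,\min\Big\{\kappa^2,\ \frac{n}{\log(n\ell)}\Big\} \tag{5}$$
whenever $\kappa^2\le n/\log n$ or $\ell\ge(n\log\kappa)^C$. In the remaining range our bounds differ by a factor $O(\log(n\log\kappa))$. The upper bounds use (1) only through (2). The lower bounds hold already for finite linear systems satisfying (1).

We use the following notation. The Euclidean norm and the spectral norm are written $|\cdot|$, and $s_{\min}(P)$ is the least singular value of a matrix $P$. The closed Euclidean ball with center $x$ and radius $\rho$ is $B(x,\rho)$, and $B:=B(0,1)$. We write $t_+:=\max\{t,0\}$ and $\mathbf E$ for expectation. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. All methods are assumed measurable.

## 2 A Reduction of Dimension under a Global Error Bound

The method of Section 3 needs a solution set that looks like a single point at the current scale. In this section we show that we can either certify this or eliminate a variable.

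**Definition 2.1** *For $\kappa\ge1$, the class $\mathcal F(d,\kappa)$ consists of the nonnegative convex $1$-Lipschitz functions $f$ on a $d$-dimensional Euclidean space such that $Z:=\{x\mid f(x)=0\}$ is nonempty and $\operatorname{dist}(x,Z)\le\kappa f(x)$ for all $x$.*

We use the classical guarantee for the center of gravity method [11].

**Lemma 2.2** *A convex $1$-Lipschitz function can be minimized to within $t>0$, over a given compact convex set of dimension at most $d$ and diameter at most $D$, with at most $Cd\log(2+D/t)$ calls.*

The next lemma rests on the convex combination argument behind (3).

**Lemma 2.3 Error Bound on a Slice** *Let $f\in\mathcal F(d,\kappa)$, $D>0$ and $|v|=1$. Suppose that*
$$f(x),\,f(y)\le\frac D{4\kappa},\qquad v\cdot(y-x)=D,\qquad|y-x|\le\sqrt d\,D .$$
*Let $H:=\{z\mid v\cdot(z-x)=D/2\}$ and $R:=3\sqrt d\,D$. Then the function*
$$\tilde f(z):=\max\{f(z),\,|z-x|-R\},\qquad z\in H,$$
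*belongs to $\mathcal F(d-1,21\sqrt d\,\kappa)$, and $\tilde f((x+y)/2)\le D/(4\kappa)$.*

**Proof** The last assertion follows from convexity. Choose $p_1,p_2\in Z$ within $D/4$ of $x$ and $y$ respectively, and put $\psi(z):=v\cdot(z-x)-D/2$. The segment $[p_1,p_2]$ lies in $Z\cap B(x,R/2)$, and $\psi$ takes every value of $[-D/4,D/4]$ on it. In particular $\tilde f$ has a zero.

Let $z\in H$ and $s:=\tilde f(z)>0$. Choose $q\in Z$ with $|q-z|\le\kappa s$. Then $|\psi(q)|\le\kappa s$ and $|q-x|\le R+2\kappa s$. With $\lambda:=\min\{1,4\kappa s/D\}$, there is $p\in[p_1,p_2]$ such that $\lambda\psi(p)=-(1-\lambda)\psi(q)$. The point $\bar q:=(1-\lambda)q+\lambda p$ lies in $Z\cap H$, and
$$|\bar q-x|\le(1-\lambda)(R+2\kappa s)+\lambda R/2\le R .$$
Hence $\tilde f(\bar q)=0$. Finally,
$$|\bar q-z|\le\kappa s+\lambda(3R/2+2\kappa s)\le(3+18\sqrt d)\,\kappa s\le21\sqrt d\,\kappa s .\qquad\square$$

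**Lemma 2.4 Localization or Reduction** *Let $f\in\mathcal F(d,\kappa)$ and $0<\rho\le r$, and let a point with value at most $r$ be known. With at most $Cd^2\log(2d\kappa r/\rho)$ calls one can find either*

*(a) a point $x$ with $Z\subset B(x,\rho)$, or*

*(b) a hyperplane, a function $\tilde f\in\mathcal F(d-1,21\sqrt d\,\kappa)$ on it with $\tilde f\ge f$, and a point at which $\tilde f\le\rho$. A call for $\tilde f$ costs one call for $f$.*

**Proof** Put $D:=\rho/\sqrt d$ and $t:=D/(4\kappa)$. The ball of radius $\kappa r$ about the known point meets $Z$, so Lemma 2.2 yields $x$ with $f(x)\le t$. Hence $Z$ meets the interior of the cube $x+[-D,D]^d$. Minimize $f$ to within $t$ on each of the $2d$ facets of this cube.

If all the values found exceed $t$, then $f>0$ on the boundary of the cube. The convex set $Z$ then lies in the cube, which gives (a). Otherwise we have a point $y$ on a facet with $f(y)\le t$. Lemma 2.3, with $v$ the outer normal of that facet, gives (b). $\square$

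## 3 A Superlinear Upper Bound under a Global Error Bound

Let $x^*$ be a zero of $f$. If $f$ were positively homogeneous about $x^*$, every linearization of $f$ would vanish at $x^*$, and $d$ independent linearizations would determine it. Steps of this kind are used in [3].

In general, the error of a linearization at $x^*$ is controlled by the change of the quotient $f(x^*+tw)/t$ between neighboring scales. This quotient is monotone in $t$, so for random directions $w$ the expected errors have a bounded sum over all scales. The difficulty is that random directions need not produce independent subgradients. We therefore adapt their distribution, and we use one potential to pay both for the adaptation and for the lack of homogeneity. The potential is modeled on the extremal problem that defines the $\ell$-position of a convex body [4], and the update is a space dilation in the manner of Shor [16].

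Let $f\in\mathcal F(n,\kappa)$ and $0<\theta\le1/2$. Put
$$\bar\kappa:=(21\sqrt n)^n\kappa,\qquad M:=\lceil C_0n^3\log(2\kappa/\theta)\rceil,\qquad\sigma:=M^{-13},\qquad\eta:=\theta M^{-26}, \tag{6}$$
where $C_0$ is a sufficiently large absolute constant. Then $M\ge C_0n^3$, $M\ge C_0\log(1/\theta)$ and $M\ge n\log(6n\bar\kappa)$. We use these inequalities without comment. Every function obtained from $f$ by repeated use of Lemma 2.4(b) has condition number at most $\bar\kappa$.

**Algorithm 3.1** The state consists of a current function, again called $f$, on a space of dimension $d\le n$, an invertible matrix $P$, and a point with value at most $2|P|$. Start with the point $x_0$ and $P=f(x_0)I$, where $f(x_0)>0$. Stop as soon as a value at most $\varepsilon$ times the initial value is seen, or $d=0$. Repeat the following *cycle*.

1. Apply Lemma 2.4 with $r=2|P|$ and $\rho=e^{-M}s_{\min}(P)$. In case (b), pass to $\tilde f$, set $P:=\rho I$ and end the cycle. In case (a), let $x$ be the point found and put $Q:=P/(24d)$.

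2. Draw $M^8$ independent points $w_j$ uniformly from $B$. Call the oracle at each $x+Qw_j$, obtaining a value $f_j$ and a subgradient $a_j$, and put $b_j:=Q^Ta_j$. Let $\bar f$ be the average of the $f_j$. If the least eigenvalue of the average of the matrices $b_jb_j^T$ is at most $(\bar f/(16d))^2$, take a corresponding unit eigenvector $v$, set
$$P:=Q\big((1-\tau)I+\tau vv^T\big),\qquad\tau:=1/(2d),$$
and end the cycle.

3. Otherwise renumber the samples so that $|\det(b_1,\dots,b_d)|$ is maximal. Put $x^0:=x$ and $t_k:=\theta^k/2$. For $k=0,1,\dots$ perform the following *round*. Draw new independent points $z_1,\dots,z_d$ uniformly from $B(0,\sigma)$, and call the oracle at
$$y_i:=x^k+t_kQ(w_i+z_i),\qquad i=1,\dots,d .$$
If $f(y_1)>2t_k|Q|$, the round *fails*: set $P:=t_{k-1}Q$ and end the cycle. Otherwise let $x^{k+1}$ be the common zero of the $d$ linearizations of $f$ just obtained. If that linear system is singular, let $x^{k+1}:=x^k$.

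In case (a) we have $f(x)\le\rho$, so round $0$ never fails. A point with value at most $2|P|$ is available after every cycle. It is the point from Lemma 2.4(b), the point $x$, or the point $y_1$ of the last round that did not fail. Also $|P|$ never increases.

For as long as the function $f$ is unchanged, fix one of its zeros $x^*$ and define
$$\Phi(P):=\mathbf E f(x^*+Pw),\qquad J(P):=\log|\det P|-d\log\Phi(P)\in(-\infty,+\infty].$$
Here and below, $w$ is uniformly distributed in $B$.

**Lemma 3.2** *We have $J(tI)\ge0$ for $t>0$, and $J(tP)\ge J(P)$ for $0<t\le1$. If Step 1 ends in case (a), then $\Phi(P)>0$ and*
$$J(P)+\log\frac{|P|}{s_{\min}(P)}\le M. \tag{7}$$

**Proof** The Lipschitz property gives $\Phi(tI)\le t$. Convexity and $f(x^*)=0$ give $\Phi(tP)\le t\Phi(P)$. For a unit vector $v$,
$$\mathbf E|v\cdot w|\ge\mathbf E(v\cdot w)^2=\frac1{d+2}\ge\frac1{3d}. \tag{8}$$
In case (a) we have $Z\subset B(x^*,2\rho)$, and hence
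$$\bar\kappa\,\Phi(P)\ge\mathbf E|Pw|-2\rho\ge|P|/(6d).$$
Together with $|\det P|\le|P|^{d-1}s_{\min}(P)$, this gives (7). $\square$

The next lemma is the main step.

**Lemma 3.3 Progress in a Cycle** *Suppose that Step 1 of a cycle ends in case (a), and condition on everything up to that moment.*

*(i) With probability at least $1-e^{-M/2}$, the algorithm stops during the cycle or $J$ does not decrease.*

*(ii) With probability at least $1/2$, the algorithm stops during the cycle or $J$ increases by at least $\eta$.*

**Proof** Translate so that $x^*=0$, and put
$$h(u):=\frac{24d\,f(Qu)}{\Phi(P)},\qquad\alpha:=\mathbf Eh(w)\le1 .$$
For every invertible $T$,
$$J(QT)=J(P)+\log|\det T|-d\log\mathbf Eh(Tw). \tag{9}$$

*A Lipschitz bound.* Let $b$ be a subgradient of $u\mapsto f(Pu)$ at a point $u_0$ with $|u_0|\le1/(12d)$. Since $f\ge0$, we have $f(Pw)\ge(b\cdot w)_+-|b||u_0|$. By (8) and symmetry, $\Phi(P)\ge|b|/(12d)$. Consequently
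$$\text{all subgradients of }h\text{ on }B(0,2)\text{ have norm at most }12d. \tag{10}$$

*The sample.* Put $\omega:=Q^{-1}x$, so that $|\omega|\le24de^{-M}$. Step 2 samples $h$ at the points $u_j:=w_j+\omega$. Almost surely $(f_j,b_j)$ is a fixed positive multiple of $(h(u_j),\nabla h(u_j))$. The joint law of the $u_j$ is within $M^8d|\omega|$ in total variation of the law of independent uniform points of $B$. We estimate probabilities under the latter law and add this error.

Let $\Sigma:=\mathbf E\,\nabla h(w)\nabla h(w)^T$, and let $\hat\alpha$ and $\hat\Sigma$ be the sample averages corresponding to $\alpha$ and $\Sigma$. By (10), the scalar quantities being averaged are bounded by $M$ in absolute value. By Hoeffding's inequality, each average has an error exceeding $M^{-2}$ with probability at most $2e^{-M^2/2}$. Hence, except with probability $e^{-M/2}$ including the total variation error,
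$$|\hat\alpha-\alpha|\le1/M,\qquad|\hat\Sigma-\Sigma|\le1/M. \tag{11}$$

*The cycle ends in Step 2.* Let $T:=(1-\tau)I+\tau vv^T$. Then $TB\subset B$ and $\det T=(1-\tau)^{d-1}\ge1/2$. So the density of $Tw$ is at most twice that of $w$. If $\alpha\le1/8$, then $\mathbf Eh(Tw)\le1/4$, and (9) shows that $J$ increases by at least $\log2$.

Suppose that $\alpha>1/8$ and that (11) holds. The test in Step 2 then implies $v^T\Sigma v\le(\alpha/(8d))^2$, so $\mathbf E|\nabla h(w)\cdot v|\le\alpha/(8d)$. By convexity, for almost every $w$,
$$h(Tw)\le h((1-\tau)w)+\tau|\nabla h(Tw)\cdot v|\le(1-\tau)h(w)+\tau|\nabla h(Tw)\cdot v| .$$
Therefore
$$\mathbf Eh(Tw)\le\alpha\Big(1-\tau+\frac\tau{4d}\Big)\le(1-\tau)\Big(1+\frac\tau{2d}\Big).$$
By (9), $J$ increases by at least $-\log(1-\tau)-\tau/2\ge\tau/2\ge\eta$.

Step 3 never decreases $J$, by Lemma 3.2. This proves (i). If $\alpha\le1/8$, Step 3 increases $J$ by at least $\log8$, by (9) and Lemma 3.2. For (ii) it remains to treat Step 3 when $\alpha>1/8$ and (11) holds.

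*The selected gradients.* In this case $\hat\alpha\ge1/9$. Since the test in Step 2 was not met, every unit vector $v$ satisfies $|\nabla h(u_j)\cdot v|\ge1/(144d)$ for some $j$. By Cramer's rule and maximality of the determinant, each $\nabla h(u_j)$ is a combination of $\nabla h(u_1),\dots,\nabla h(u_d)$ with coefficients in $[-1,1]$. The matrix $A$ with these $d$ rows therefore satisfies
$$s_{\min}(A)\ge\frac1{144\,d^{3/2}}\ge\frac2M. \tag{12}$$

*A range of almost homogeneous scales.* Put $h_t(u):=h(tu)/t$ for $0<t\le1$, and let $h_0$ be the limit as $t\downarrow0$. These functions are convex in $u$ and nondecreasing in $t$. Let $t_*$ be the least $t\in[0,1]$ with $\mathbf Eh_t(w)\ge\alpha-\eta$, and put $h_*:=h_{t_*}$. Neither depends on the sample. By (9),
$$J(tQ)\ge J(P)+\eta\qquad\text{for }0<t<t_*. \tag{13}$$

Put $\delta:=3d\sigma$ and $U(u):=B(u,(1+1/d)\sigma)$. With $e_1,\dots,e_d$ the coordinate vectors, define
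$$X(u):=\sum_{l=1}^d\big[h(u+\delta e_l)+h(u-\delta e_l)-2h_*(u)\big],$$
and let $Y(u)$ be the mean of $h-h_*$ over $U(u)$. Both are nonnegative.

The integral of $h(u+\delta e_l)+h(u-\delta e_l)-2h(u)$ along a chord of $B$ parallel to $e_l$ telescopes. By (10) it is at most $24d\delta^2$. The volume of the unit ball of $R^{d-1}$ is at most $d/2$ times that of $B$. Hence
$$\mathbf EX(w)\le12d^3\delta^2+2d\eta\le M^2\sigma^2 .$$
By Fubini's theorem, $\mathbf E[Y(w)1_{\{|w|\le1-2\sigma\}}]\le\eta$. Also $|w|>1-2\sigma$ has probability at most $2d\sigma$. Markov's inequality and a union bound show that, except with probability $3/M$,
$$X(u_j)\le M^{11}\sigma^2,\qquad Y(u_j)\le M^9\eta\qquad\text{for all }j. \tag{14}$$
Fix a sample for which (12) and (14) hold.

*Stability of the subgradients.* Let $\varphi$ be an affine minorant of $h_*$ that is exact at $u_i$. The convex function $h-\varphi$ is nonnegative, and its values at the $2d$ points $u_i\pm\delta e_l$ add up to $X(u_i)$. The convex hull of these points contains $B(u_i,3\sigma)$. Thus
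$$0\le h_t-\varphi\le M^{11}\sigma^2\quad\text{on }B(u_i,3\sigma),\qquad t_*\le t\le1 .$$
It follows that every subgradient of such an $h_t$ on $B(u_i,2\sigma)$ is within $M^{11}\sigma=M^{-2}$ of $\nabla\varphi$. This applies in particular to $\nabla h(u_i)$. Hence
$$\text{all these subgradients are within }2M^{-2}\text{ of }\nabla h(u_i). \tag{15}$$

*The rounds.* Put $\xi_k:=Q^{-1}x^k/t_k$, and call round $k$ *centered* if $|\xi_k|\le\sigma/(2d)$. Round $0$ is centered. A centered round does not fail, because $f(y_1)\le|y_1|\le2t_k|Q|$.

Consider a centered round with $t_k\ge t_*$. Its rescaled query points are
$$p_i:=Q^{-1}y_i/t_k=u_i+z_i+\xi_k-\omega .$$
Given the earlier rounds, $p_i$ is uniform in a ball of radius $\sigma$ contained in $U(u_i)$. Its density is therefore at most $(1+1/d)^d<3$ times the uniform density on $U(u_i)$.

The oracle's answer at $y_i$ corresponds to a subgradient $q_i$ of $h_{t_k}$ at $p_i$. Put $E_{ki}:=q_i\cdot p_i-h_{t_k}(p_i)$. The subgradient inequality at the points $0$ and $2p_i$ gives
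$$0\le E_{ki}\le2\big(h_{2t_k}(p_i)-h_{t_k}(p_i)\big). \tag{16}$$
The equations for $x^{k+1}$ read $\theta\,q_i\cdot\xi_{k+1}=E_{ki}$ for $i=1,\dots,d$. By (12) and (15), the matrix with rows $q_i$ has least singular value at least $1/M$. So
$$|\xi_{k+1}|\le\frac M\theta\sum_{i=1}^dE_{ki}. \tag{17}$$

Let $W$ be the sum of the $E_{ki}$ over all $i$ and all centered rounds with $t_k\ge t_*$ that are performed. The intervals $[t_k,2t_k]$ lie in $[t_*,1]$ and have disjoint interiors. Hence (16) telescopes in expectation, and
$$\mathbf EW\le6\sum_{i=1}^dY(u_i)\le6dM^9\eta .$$
Except with probability $1/M$, we therefore have $W\le M^{11}\eta$. In that event (17) gives $|\xi_{k+1}|\le M^{-14}\le\sigma/(2d)$. By induction, every round $k\ge1$ that is performed and has $t_{k-1}\ge t_*$ is centered. A failure in round $k$ thus implies $t_{k-1}<t_*$, and $J$ increases by at least $\eta$, by (13).

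The excluded events have total probability at most $e^{-M/2}+4/M\le1/2$. This proves (ii). $\square$

**Theorem 3.4 Superlinear Rate** *Let $f\in\mathcal F(n,\kappa)$, $0<\theta\le1/2$ and $0<\varepsilon<1$. With probability at least $1/2$, Algorithm 3.1 finds $x$ with $f(x)\le\varepsilon f(x_0)$ within*
$$n\,\frac{\log(1/\varepsilon)}{\log(1/\theta)}+\frac{\big(n\log(2\kappa/\theta)\big)^C}{\theta} \tag{18}$$
*calls.*

**Proof** The current function always dominates the original one, so the output is correct when the algorithm stops.

Call a cycle *exceptional* if the conclusion of Lemma 3.3(i) fails in it. Call it *productive* if it lowers the dimension, stops the algorithm, or increases $J$ by at least $\eta$. Let $K$ be the number of cycles up to and including the first one that stops the algorithm or is exceptional.

In each dimension $J$ starts at a nonnegative value. Before an exceptional cycle it does not decrease, and it is at most $M$ whenever Step 1 ends in case (a). Hence at most $n(M/\eta+2)+1\le M^2/\eta$ of the first $K$ cycles are productive. Each cycle is productive with conditional probability at least $1/2$, so $\mathbf EK\le2M^2/\eta$. An exceptional cycle occurs with probability at most $e^{-M/2}\mathbf EK\le1/4$. By Markov's inequality, with probability at least $1/2$ the algorithm stops within $8M^2/\eta$ cycles, none of them exceptional.

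We count the calls in this event. A cycle at most doubles $|P|/s_{\min}(P)$. By (7), this ratio is therefore at most $2e^M$ at the start of every cycle, and Step 1 costs at most $M^2$ calls. Step 2 costs $M^8$ calls.

If round $k$ does not fail, it exhibits a value at most $\theta^k|P|$, and the cycle multiplies $|P|$ by at most $\theta^k$. Since $|P|$ starts at $f(x_0)$ and never increases, the total number of rounds is at most $\log(1/\varepsilon)/\log(1/\theta)+2K$. Each round costs at most $n$ calls. The total is at most
$$n\log(1/\varepsilon)/\log(1/\theta)+M^{37}/\theta,$$
which gives (18). $\square$

We now return to the two problems of the introduction.

**Proposition 3.5 Upper Bounds** *For every norm and every $0<\theta\le1/2$, the number $N_A$ is at most (18). For $n\ge2$, the number $N_B$ is at most (18) with $n-1$ in place of the leading factor $n$. For the Euclidean norm, both are also at most $C\min\{\kappa^2,n\}\log(2\kappa/\varepsilon)$.*

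**Proof** Scale $G$ so that $L=1$. Then $1\le\gamma\le\kappa$. By John's theorem [6] we may choose coordinates in which $\|x\|\le|x|\le\sqrt n\,\|x\|$. By (2), $G_+\in\mathcal F(n,\sqrt n\,\kappa)$, and Theorem 3.4 gives the bound on $N_A$.

For Problem B put $r:=G(x_0)$. If $\|\hat x-x_0\|\le2\gamma r$, output $\hat x$. Otherwise let
$$f(x):=\max\{0,\ G(x),\ \|x-x_0\|-3\gamma r/2\}.$$
We claim that $f\in\mathcal F(n,11\sqrt n\,\kappa)$. Let $f(x)=s$, and choose $p,q\in S$ with $\|p-x_0\|\le\gamma r$ and $\|q-x\|\le\gamma s$. The excess $\zeta:=(\|q-x_0\|-3\gamma r/2)_+$ is at most $2\gamma s$. Moving from $q$ toward $p$ by the fraction $\zeta/(\zeta+\gamma r/2)$ reaches a zero of $f$. Since $\|q-p\|\le5\gamma r/2+\zeta$, this move has length at most $5\zeta$. So $x$ is within $11\gamma s$ of a zero of $f$ in the norm $\|\cdot\|$, which proves the claim.

It suffices to find $z$ with $f(z)\le\varepsilon r/8$. Indeed, such a point satisfies $\|z-x_0\|\le13\gamma r/8$ and $\|z-\hat x\|\le2\|x_0-\hat x\|$. Formula (3) applied to $z$ then gives a point of $S$ within $\gamma r/4$ of $z$.

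Put $D:=\gamma r/2$ and $t:=D/(44\sqrt n\,\kappa)\le r$. By Lemma 2.2, $Cn\log(2n\kappa)$ calls yield $x$ with $\|x-x_0\|\le\gamma r$ and $G(x)\le t$. Let $y$ be the point of the segment $[x,\hat x]$ with $|y-x|=D$. Then $f(x),f(y)\le t$. Lemma 2.3 gives a function in $\mathcal F(n-1,231n\kappa)$ that dominates $f$ on a hyperplane, together with a point of value at most $r$. Theorem 3.4 with accuracy $\varepsilon/8$ now gives the bound on $N_B$, after an increase of $C$.

For the Euclidean norm, both $G_+$ and $f$ belong to $\mathcal F(n,11\kappa)$. Lemma 2.2 gives the bound $Cn\log(2\kappa/\varepsilon)$. Polyak's step [13], which moves from $x$ to $x-f(x)a/|a|^2$ for a subgradient $a$, lowers $\operatorname{dist}(x,Z)^2$ by at least $f(x)^2\ge\operatorname{dist}(x,Z)^2/(11\kappa)^2$. This gives the bound $C\kappa^2\log(2\kappa/\varepsilon)$. $\square$

## 4 A Lower Bound under the Strong Slater CQ

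Our hard instances are maxima of polyhedral cones with slowly decreasing slopes and random apexes. Each cone conceals the later ones until its own apex has been found.

Fix a norm $\|\cdot\|$ on $R^d$ and numbers $1\le k<\kappa_1$. Let $\mathcal A$ be a finite ordered set of vectors such that
$$\|x\|/k\le\nu(x):=\max_{a\in\mathcal A}a\cdot x\le\|x\|\qquad\forall x\in R^d. \tag{19}$$
For $0<\tau<1$ and integers $0\le q<d$ and $K\ge1$, put
$$\pi:=8^d(\#\mathcal A)^q\,\tau^{d-q},\qquad\mu:=\frac{1-k/\kappa_1}K,\qquad\beta:=\frac{\tau\mu}{4k}. \tag{20}$$

**Lemma 4.1** *Let $u$ be uniform in the unit ball $V$ of $\|\cdot\|$. Suppose that a query $x$ is answered by $\nu(x-u)$ and the first $a\in\mathcal A$ attaining it. For any deterministic method, the probability that one of the first $q+1$ query points satisfies $\|x-u\|\le\tau$ is at most $\pi$.*

**Proof** Fix $(a_1,\dots,a_q)\in\mathcal A^q$. Let $\Pi$ be the orthogonal projection onto a $q$-dimensional subspace containing these vectors, and let $V_0:=V\cap\ker\Pi$. On the set of $u$ for which these are the first $q$ vectors returned, the first $q+1$ query points are functions of $\Pi u$.

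Consider the part of this set on which a specified one of those points is within $\tau$ of $u$. It meets each fiber of $\Pi$ in a subset of a translate of $2\tau V_0$. Its volume is therefore at most
$$(2\tau)^{d-q}\operatorname{vol}_q(\Pi V)\operatorname{vol}_{d-q}(V_0).$$
On the other hand, by convexity the fiber of $V$ over each point of $\frac12\Pi V$ contains a translate of $\frac12V_0$. So
$$\operatorname{vol}_d(V)\ge2^{-d}\operatorname{vol}_q(\Pi V)\operatorname{vol}_{d-q}(V_0).$$
The part considered thus has probability at most $4^d\tau^{d-q}$. Sum over all sequences in $\mathcal A^q$ and over the $q+1\le2^d$ query points. $\square$

Let $u_1,\dots,u_K$ be independent and uniform in $V$. Put $r_j:=\beta^{j-1}$ and $c_j:=\sum_{i\le j}r_iu_i$, with $c_0:=0$. Define $f:=\max_{1\le j\le K}f_j$, where
$$f_j(x):=(1-j\mu)\,\nu(x-c_j)-2r_{j+1}\quad(j<K),\qquad f_K(x):=(1-K\mu)\,\nu(x-c_K). \tag{21}$$
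We have $\|c_i-c_j\|\le2r_{j+1}$ for $i>j\ge0$, and $1-K\mu=k/\kappa_1$. Hence $f$ is $1$-Lipschitz and
$$\|c_K\|\le2,\qquad f(c_K)=0,\qquad f(x)\ge\|x-c_K\|/\kappa_1. \tag{22}$$
The oracle for $f$ returns the value and the gradient of the first maximal affine piece, ordered by $j$ and then by $\mathcal A$.

**Lemma 4.2** *A randomized method that makes fewer than $(q+1)(1-4\pi)K$ calls outputs a point with $f(x)\le\beta^K/\kappa_1$ with probability at most $1/4$. The probability is over both $f$ and the method.*

**Proof** By conditioning we may assume that the method is deterministic. Regard its output as a further query, repeated indefinitely.

If $\|x-c_j\|>\tau r_j$ and $i>j$, then
$$f_j(x)-f_i(x)\ge\mu\,\nu(x-c_j)-4r_{j+1}>\mu\tau r_j/k-4\beta r_j=0 .$$
So the answer at such an $x$ is determined by $f_1,\dots,f_j$.

Let $T_0:=1$, and let $T_j$ be the index of the first query with $\|x-c_j\|\le\tau r_j$. These balls are nested because $2\beta\le\tau$, so $T_{j-1}\le T_j$. The run up to the choice of query number $T_{j-1}$ is determined by $u_1,\dots,u_{j-1}$. Condition on these vectors and suppose that $T_{j-1}<\infty$. Each query $x$ with index in $[T_{j-1},T_j)$ can be answered by one call to the oracle of Lemma 4.1 for $u_j$, at the point $(x-c_{j-1})/r_j$.

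Call stage $j$ *short* if $T_j\le T_{j-1}+q<\infty$. By Lemma 4.1, each stage is short with probability at most $\pi$. With probability at least $3/4$ there are at most $4\pi K$ short stages, and then
$$T_K\ge1+(q+1)(1-4\pi)K .$$
In this event the output has $\|x-c_K\|>\tau r_K\ge\beta^K$, and (22) completes the proof. $\square$

**Theorem 4.3 Lower Bound** *For Problem A let $d=n$ and $\kappa_1=\kappa$, and give $R^d$ the norm of the problem. For Problem B let $d=n-1\ge1$ and $\kappa_1=\kappa/4$, and give $R^d$ the norm of the quotient of $R^n$ by a line. If the data in (19) and (20) satisfy*
$$K\log(1/\beta)\le\ell-\log(46\kappa), \tag{23}$$
*then the problem requires at least $(q+1)(1-4\pi)K$ calls, even for finite linear systems satisfying (1).*

**Proof** By (23), $46\varepsilon\le\beta^K/\kappa_1$. Fix $\bar x\in R^d$ of norm $3$. By (22), $1/\kappa_1\le f(\bar x)\le5$. For each problem we construct an instance whose oracle can be simulated with one call for $f$, and whose solution yields a point with $f\le46\varepsilon$. Lemma 4.2 then gives the result.

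*Problem A.* Let $G:=f-\varepsilon$, $x_0:=\bar x$, $L:=1$ and $\gamma:=\kappa$. By (22), condition (1) holds with $\hat x=c_K$ for every boundary point. A solution has $f\le6\varepsilon$.

*Problem B.* Write the points of $R^n$ as $(x,t)$, with the chosen line as the $t$-axis. By the Hahn–Banach theorem we may arrange that $\|(0,1)\|=1$ and $|t|\le\|(x,t)\|$. The quotient norm $\|x\|=\min_t\|(x,t)\|$ then satisfies $\|(x,0)\|\le2\|x\|$. Put
$$L:=2,\qquad\gamma:=2\kappa_1,\qquad T:=20\gamma,\qquad\delta:=23\varepsilon,\qquad s:=1-t/T .$$
Write $f(x)=\max_i(a_i\cdot x-b_i)$ using the pieces in (21), so that $|b_i|\le3\le T$. Define
$$G(x,t):=\max_i\ \max\{a_i\cdot x-b_is,\ \ a_i\cdot x-Ts\}-\delta .$$
This function is $2$-Lipschitz, and
$$G(x,t)+\delta=\begin{cases}s\,f(x/s),&s>0,\\ (1-\mu)\,\nu(x)+T|s|,&s\le0.\end{cases}$$
For $s>0$ a value and a subgradient are obtained from one call for $f$. For $s\le0$ no call is needed.

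We have $G=-\delta$ on the ray $\{(sc_K,\,T(1-s))\mid s\ge0\}$. Every point $(x,t)$ is within $\gamma(G(x,t)+\delta)$ of this ray. For $s>0$ this follows from (22), by comparison with $(sc_K,t)$. For $s\le0$ it follows from (19), by comparison with $(0,T)$. Hence (1) holds.

Take $x_0:=(\bar x,0)$ and $\hat x:=(0,T)$. These points do not depend on $f$. We have $0<G(x_0)\le5$ and
$$\frac{\|x_0-\hat x\|}{-G(\hat x)}\le\frac{6+20\gamma}{23\varepsilon}\le\frac\gamma\varepsilon .$$
A solution $(x,t)$ has $|t|\le10\gamma$. So $s\ge1/2$, and $f(x/s)\le2\delta=46\varepsilon$. $\square$

## 5 The Optimal Complexity under the Strong Slater CQ

The bounds of the last two sections agree in their leading terms.

**Theorem 5.1 Exact Asymptotic Complexity** *Fix $n$, a norm on $R^n$, and $\kappa$. Then*
$$\lim_{\varepsilon\to0}N_A\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}=n\qquad\text{if }\kappa>1,$$
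$$\lim_{\varepsilon\to0}N_B\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}=n-1\qquad\text{if }\kappa>4\text{ and }n\ge2 .$$

**Proof** In Proposition 3.5 take $\theta=(\log\ell)^{C+2}/\ell$, with $C$ the exponent in (18). Then $\log(1/\theta)\sim\log\ell$, and the second term of (18) is $O(\ell/\log^2\ell)$. This proves the upper bounds.

For the lower bounds take $d$ and $\kappa_1>1$ from Theorem 4.3, and fix $k\in(1,\kappa_1)$. A sufficiently fine finite net $\mathcal A$ of the dual unit sphere satisfies (19). Let $q=d-1$, fix $\tau$, and put $K=\lfloor\ell/\log\ell\rfloor$. Then
$$\log(1/\beta)=\log\ell-\log\log\ell+O(1),$$
so (23) holds for large $\ell$. The lower limit is therefore at least $d(1-4\pi)$, where $\pi=8^d(\#\mathcal A)^{d-1}\tau$. Let $\tau\to0$. $\square$

**Theorem 5.2 Uniform Complexity** *There are absolute constants $c,C_1,C_2,C_3>0$ with the following property. Let the norm be Euclidean, and let $n\ge2$, $\kappa\ge16$ and $\ell\ge C_1\log\kappa$. Let $N$ be $N_A$ or $N_B$, and let $\Lambda$ be the quantity (5). If $\kappa^2\le n/\log n$ or $\ell\ge(n\log\kappa)^{C_2}$, then*
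$$c\,\Lambda\le N\le C_3\,\Lambda .$$
*In the remaining case, $c\,\Lambda\le N\le C_3\,\Lambda\log(n\log\kappa)$.*

**Proof** For the lower bound take $d$ and $\kappa_1\ge4$ from Theorem 4.3, and put $p:=\min\{\lfloor\kappa_1^2/16\rfloor,d\}$. Split the $d$ coordinates into $p$ blocks of size at most $\lceil d/p\rceil$. The unit sphere of each block has a $1/2$-net with at most $5^{\lceil d/p\rceil}$ points. The union $\mathcal A$ of these nets satisfies (19) with $k=2\sqrt p\le\kappa_1/2$, and
$$\log\#\mathcal A\le\log d+4d/p .$$
Put
$$\lambda:=4\log(k\ell),\qquad\tau:=e^{-\lambda},\qquad q:=\Big\lfloor\min\Big\{\frac d2,\ \frac{d\lambda}{4\log\#\mathcal A}\Big\}\Big\rfloor,\qquad K:=\Big\lfloor\frac\ell{4\lambda}\Big\rfloor .$$
If $C_1$ is large, then $K\ge1$ and $\pi\le(8\tau^{1/4})^d\le1/8$. Also $\log(1/\beta)\le2\lambda$, so (23) holds. Theorem 4.3 gives
$$N\ge\frac{(q+1)K}2\ge c\,\ell\min\Big\{\frac d\lambda,\ \frac d{\log\#\mathcal A}\Big\}\ge c\,\ell\min\Big\{\frac d{\log(d\ell)},\ p\Big\}\ge c\,\Lambda .$$

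For the upper bounds, Proposition 3.5 always gives $N\le C\ell\min\{\kappa^2,n\}$. If $\ell\ge(n\log\kappa)^{C_2}$ with $C_2$ large, the choice $\theta=\ell^{-1/2}$ also gives $N\le Cn\ell/\log(n\ell)$. Hence $N\le C\Lambda$ in this case.

Otherwise $\log(n\ell)\le C\log(n\log\kappa)$, so $N\le C\Lambda\log(n\log\kappa)$. If in addition $\kappa^2\le n/\log n$, then $\log(n\ell)\le C\log n$. Thus $\Lambda\ge c\kappa^2\ell$, and again $N\le C\Lambda$. $\square$

The case of one variable shows the source of the factor $\log\ell$ without any of the geometry. The argument is Radzik's [14].

**Example 5.3** Let $n=1$ and apply Newton's iteration $x_{k+1}=x_k-G(x_k)/a_k$, where $a_k$ is a subgradient at $x_k$. Put $r_k:=G(x_k)$. While the residuals are positive, (2) gives $1/\gamma\le|a_k|\le L$, and convexity gives
$$\frac{r_{k+1}}{r_k}\le1-\frac{|a_{k+1}|}{|a_k|}\le\log\frac{|a_k|}{|a_{k+1}|}.$$
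The ratios $r_{k+1}/r_k$ therefore add up to at most $\log\kappa$. The arithmetic–geometric mean inequality yields
$$r_N\le r_0\Big(\frac{\log\kappa}N\Big)^N .$$
A slow step uses up slope, and the error bound limits the supply. In Section 3 the potential $J$ takes the place of $-\log|a_k|$.

## 6 Conclusion

For Lipschitz convex inequalities in a fixed dimension, the strong Slater CQ makes a superlinear worst-case rate attainable by a randomized first-order method. Formula (4) gives the optimal cost with its leading constant, both for reducing the residual and for producing a feasible point within twice the distance allowed by the error bound. In the Euclidean range covered by (5), the classical cost $\kappa^2\log(1/\varepsilon)$ has the optimal order precisely when $n$ is at least of order $\kappa^2\log(n\log(1/\varepsilon))$.

These results count oracle calls only. The overhead in (18) is a polynomial of high degree, and Algorithm 3.1 is not proposed as a practical method. We have not closed the logarithmic gap in Theorem 5.2, and we do not know whether deterministic methods attain the constants in (4) in higher dimensions.
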